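# CONTINUOUS M-ESTIMATORS ON PRODUCT GRIDS: A CURVATURE THRESHOLD FOR POLYNOMIAL INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Yu [*SIAM J. Numer. Anal.*, 42 (2004), pp. 997–1017] proved that univariate polynomial interpolation of continuous M-estimators on nonoverlapping intervals is well posed for every convex loss $\rho$ with a unique minimum at zero. We ask for which losses this survives the passage to tensor products. The answer is governed by the curvature ratio $\kappa(\rho)=\sup\rho''/\inf\rho''$. For each dimension $d\ge2$ there is a threshold $\kappa_d$, with
$$\frac{2^d+1}{2^d-1}\le\kappa_d\le\frac{\pi^{d-1}+2^{d-1}}{\pi^{d-1}-2^{d-1}},$$
such that interpolation is well posed on every product grid, in every degree, if $\kappa(\rho)<\kappa_d$, while uniqueness fails on some product grid if $\kappa(\rho)>\kappa_d$. For Lipschitz losses, including those of the median and of Huber's estimator, uniqueness fails even on square blocks of equal pixels, in all sufficiently large degrees. The main tool is a chord–arc inequality: a polynomial curve of degree $N$ can be cut into at most $N$ pieces within which no arc is more than twice as long as its chord.

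**Key words.** M-estimator, median, tensor-product interpolation, histopolation, chord–arc inequality, Fekete points, Brouwer degree

**AMS subject classifications.** 41A05, 41A17, 41A63, 65D05

## 1. Introduction

The nonlinear pyramid transforms of Donoho and Yu [4] predict the fine-scale medians of a signal from a polynomial that matches its coarse-scale medians. Goodman and Yu [6] showed that this polynomial exists and is unique. Pang and Yu [12] extended the result to all continuous M-estimators. Although they define these estimators on solid sets of any dimension, their interpolation theorem is univariate, as is the later stability analysis of the median transform in [8].

For an image, the corresponding problem is to find a polynomial of degree at most $n$ in each variable with prescribed M-estimators on an $(n+1)\times(n+1)$ block of cells. Is this problem well posed? The classical obstruction to multivariate interpolation, Mairhuber's theorem [10], says nothing against product grids. For cell averages the answer is yes, because the univariate linear problem, known as histopolation [2], can be tensorized. The same is true of averages with product weights; see [7, Remark 7]. A nonlinear M-estimator, however, linearizes to an average whose weight depends on the unknown polynomial and need not have product form. We know of no earlier treatment of this situation.

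We show that in dimension $d\ge2$ the answer for the class of all product grids is decided by the ratio of the largest to the smallest curvature of the loss, except at one critical value of this ratio. Below the critical value, interpolation is well posed whatever the degree and however irregular the grid. Above it, uniqueness fails on some grid. We do not determine the critical value exactly, but in the plane it lies between $5/3$ and $(\pi+2)/(\pi-2)\approx4.50$. The grids built for the general negative result have gaps and very unequal cells. We therefore prove separately that every Lipschitz loss fails on ordinary pixel blocks of large degree.

For one fixed grid, it is easy to see that losses close enough to the square give a well-posed problem. The substance of the positive result is that the permitted distance does not shrink with the degree, although the Lebesgue constant of equispaced histopolation grows exponentially [2]. In this respect it resembles Kadec's $1/4$-theorem [9].

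## 2. Continuous M-estimators on product grids

A *loss* is a convex function $\rho:\mathbb R\to\mathbb R_+$ that vanishes at zero and nowhere else. For a compact box $K$ with nonempty interior and $f\in C(K)$, the continuous M-estimator is
$$m(f;K):=\operatorname*{arg\,min}_{m\in\mathbb R}\int_K\rho(f(x)-m)\,dx .$$

For $k=1,\dots,d$, let $\mathcal I_k$ be a family of $n_k+1$ compact intervals with nonempty, pairwise disjoint interiors. The *grid* $\mathcal G=\mathcal I_1\times\dots\times\mathcal I_d$ consists of the *cells* $I_1\times\dots\times I_d$ with $I_k\in\mathcal I_k$. Let $\Pi_{\mathcal G}$ be the space of real polynomials of degree at most $n_k$ in $x_k$ for each $k$. Its dimension equals the number of cells. For continuous $f$ put
$$\mathbf M_{\mathcal G}(f):=(m(f;K))_{K\in\mathcal G}.$$
The interpolation problem is to invert $\mathbf M_{\mathcal G}:\Pi_{\mathcal G}\to\mathbb R^{\mathcal G}$.

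Write $\psi:=\rho'_+$ and define
$$\alpha:=\inf_{s<t}\frac{\psi(t)-\psi(s)}{t-s},\qquad \beta:=\sup_{s<t}\frac{\psi(t)-\psi(s)}{t-s},\qquad \kappa(\rho):=\frac\beta\alpha\in[1,\infty].$$
Note that $0\le\alpha<\infty$ and $0<\beta\le\infty$. The threshold is defined without reference to any loss:
$$\gamma_d:=\inf_{\mathcal G}\ \inf_{0\ne q\in\Pi_{\mathcal G}}\ \max_{K\in\mathcal G}\frac{\left|\int_Kq\right|}{\int_K|q|},\qquad \kappa_d:=\frac{1+\gamma_d}{1-\gamma_d}, \tag{2.1}$$
where $\mathcal G$ runs over all grids in $\mathbb R^d$. Counting zeros gives $\gamma_1=1$. Our main result is the following.

**THEOREM 2.1.** *Let $d\ge2$ and let $\rho$ be a loss.*

(a) $2^{-d}\le\gamma_d\le(2/\pi)^{d-1}$.

(b) *If $\kappa(\rho)<\kappa_d$, then for every grid $\mathcal G$ in $\mathbb R^d$ the map $\mathbf M_{\mathcal G}$ is a bi-Lipschitz homeomorphism of $\Pi_{\mathcal G}$ onto $\mathbb R^{\mathcal G}$.*

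(c) *If $\kappa(\rho)>\kappa_d$, then there is a grid $\mathcal G$ in $\mathbb R^d$ such that $\mathbf M_{\mathcal G}$ is not injective on $\Pi_{\mathcal G}$.*

The Lipschitz constants in (b) may depend on the grid. The three parts are proved in sections 3, 4, and 5. Here are some consequences.

1. The losses of the median, the quantiles, the smoothed median, and Huber's estimator have $\kappa(\rho)=\infty$, as does $|t|^p$ for $p\ne2$. Thus (c) applies to every example in [12, section 2] except the mean.

2. The expectile loss $\tau t_+^2+(1-\tau)t_-^2$ of Newey and Powell [11] falls under (b) if $|2\tau-1|<\gamma_d$ and under (c) if $|2\tau-1|>\gamma_d$. In the plane, (b) applies for $|\tau-\frac12|<\frac18$, and (c) for $|\tau-\frac12|>\frac1\pi$.

3. Since $\kappa_d\to1$, the mean is the only continuous M-estimator whose interpolation is well posed on all grids in all dimensions.

**2.1. Basic properties.** We use three facts from [12, Theorem 2.2 and Corollary 2.4].

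- (P1) $m(f;K)$ is the unique $m$ with $\int_K\rho'_+(f-m)\ge0\ge\int_K\rho'_-(f-m)$.
- (P2) $|m(f;K)-m(g;K)|\le\max_K|f-g|$.
- (P3) If $m(f;K)=m(g;K)$, then $f=g$ at some interior point of $K$.

If $f$ does not depend on $x_1$, then $m(f;I\times K')=m(f;K')$. Hence, by (P2), for any continuous $f$,
$$|m(f;I\times K')-m(f(z,\cdot);K')|\le\max_{(x_1,y)\in I\times K'}|f(x_1,y)-f(z,y)|. \tag{2.2}$$

Integrals against positive bounded weights over $n+1$ nonoverlapping intervals determine a polynomial of degree at most $n$, by counting zeros. Tensor products of such functionals therefore determine the elements of $\Pi_{\mathcal G}$.

We also use standard properties of the Brouwer degree [3]. It is invariant under admissible homotopies and small uniform perturbations, and it is multiplicative under Cartesian products. The local degree at a point with nonsingular derivative is the sign of the Jacobian. A continuous injection of a connected open subset of $\mathbb R^N$ into $\mathbb R^N$ has the same local degree, $1$ or $-1$, at every point.

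## 3. A chord–arc inequality for polynomials

In this section a *vector polynomial* takes values in a Euclidean space of any finite dimension, with norm $|\cdot|$.

**THEOREM 3.1.** *For every univariate vector polynomial $q$ of degree at most $n$ there is a set $Z$ of at most $n$ real points such that*
$$\int_I|q|\le2\left|\int_Iq\right| \tag{3.1}$$
*for every compact interval $I$ whose interior misses $Z$. In particular, (3.1) holds for at least one of any $n+1$ nonoverlapping intervals.*

Taking $q$ to be the velocity of a polynomial curve gives the statement in the abstract. The exact number of pieces is essential for us. The classical bound $\sec(\theta/2)$ on the arc-to-chord ratio of an arc of total curvature $\theta<\pi$ [13, Proposition 7.1] gives the constant $2$ only with about $3n/2$ pieces. With $n+1$ pieces it gives a constant of order $n$.

The first step of the proof is a weighted version of Fejér's argument on Fekete points [5]. The second is the one-dimensional argument behind the Brascamp–Lieb variance inequality [1], applied to a square root.

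*Proof.* We may assume $q\ne0$.

*Step 1.* We find a factorization $q=Fv$, where $F$ is a scalar polynomial of degree at most $n$ with only real zeros, such that away from these zeros
$$v\neq0\qquad\text{and}\qquad|v'|^2\le U''|v|^2,\quad U:=-\log|F|. \tag{3.2}$$

Write $q=F_0r$, where $F_0$ is a scalar polynomial with only real zeros and the vector polynomial $r$ has no real zero. Let $k=\deg r$. If $k=0$, take $F=F_0$ and $v=r$. Otherwise consider
$$\prod_{1\le i<j\le k}|z_i-z_j|\Big/\prod_{j=1}^k|r(z_j)|,\qquad z\in\mathbb R^k.$$
Since $|r(x)|\ge c(1+|x|)^k$, this function is at most $C\prod_j(1+|z_j|)^{-1}$. It therefore attains its maximum, at a point $z$ with distinct coordinates. Put
$$F_1(x):=\prod_j(x-z_j),\qquad F:=F_0F_1,\qquad v:=\frac r{F_1}=c_0+\sum_{j=1}^k\frac{c_j}{x-z_j}.$$

By maximality, the function
$$(x-z_j)^2|v(x)|^2=|r(x)|^2\Big/\prod_{i\ne j}(x-z_i)^2$$
has zero derivative at $z_j$. Thus the rational function $|v|^2$ has no residues, and
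$$|v(x)|^2=|c_0|^2+\sum_{j=1}^k\frac{|c_j|^2}{(x-z_j)^2}.$$
The Cauchy–Schwarz inequality now gives
$$|v'(x)|^2\le\Big(\sum_{j=1}^k\frac{|c_j|}{(x-z_j)^2}\Big)^2\le|v(x)|^2\sum_{j=1}^k\frac1{(x-z_j)^2}.$$
Since $U''(x)$ is the sum of $(x-\zeta)^{-2}$ over all zeros $\zeta$ of $F$, with multiplicity, (3.2) follows.

*Step 2.* Let $Z$ be the zero set of $F$, and let the interior of $I=[a,b]$ miss $Z$. By continuity we may assume that $I$ itself misses $Z$. Changing the signs of $F$ and $v$ if necessary, we have $F=e^{-U}$ on $I$. Let $x_0$ minimize $U$ on $I$, and put
$$u:=v(x_0)/|v(x_0)|,\qquad g:=|v|-\langle v,u\rangle\ge0 .$$
Then $g(x_0)=0$, $g'=\langle v/|v|-u,v'\rangle$, and $\big|v/|v|-u\big|^2=2g/|v|$. By (3.2),
$$|(\sqrt g)'|^2\le\tfrac12U''|v|\quad\text{wherever } g>0.$$

If $x_0<b$, then $U'(x_0)\ge0$. For $x_0<x\le b$, the Cauchy–Schwarz inequality therefore yields
$$g(x)\le\frac12\int_{x_0}^xU''\int_{x_0}^x|v|\le\frac12\,U'(x)\int_{x_0}^x|v| .$$
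Multiply by $F$ and integrate by parts, using $U'F=-F'$:
$$\int_{x_0}^bFg\le\frac12\int_{x_0}^bF|v|-\frac12F(b)\int_{x_0}^b|v|\le\frac12\int_{x_0}^b|q|.$$
The interval $[a,x_0]$ is treated symmetrically. Adding the two estimates gives
$$\int_I|q|-\Big\langle\int_Iq,\,u\Big\rangle\le\frac12\int_I|q|,$$
which implies (3.1). □

The good interval in Theorem 3.1 depends on $q$. Duality converts the theorem into one weighted inequality valid for all $q$, and this form can be tensorized.

**THEOREM 3.2.** *For every grid $\mathcal G$ in $\mathbb R^d$, $d\ge1$, there are weights $\lambda_K>0$ such that*
$$\sum_{K\in\mathcal G}\lambda_K\Big(\int_K|q|\Big)^2\le4^d\sum_{K\in\mathcal G}\lambda_K\Big|\int_Kq\Big|^2 \tag{3.3}$$
*for every vector polynomial $q$ with components in $\Pi_{\mathcal G}$.*

*Proof.* First let $d=1$, and define $A(q)\in\mathbb R^{\mathcal G}$ by
$$A(q)_I:=\Big(\int_I|q|\Big)^2-4\Big|\int_Iq\Big|^2.$$
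We have $A(tq)=t^2A(q)$. For an orthogonal direct sum, Minkowski's inequality gives $A(q\oplus r)\ge A(q)+A(r)$ componentwise. Hence $\{\xi:\xi\le A(q)\text{ for some }q\}$ is a convex cone. By Theorem 3.1 it misses the open positive orthant. Separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot A(q)\le0$ for all $q$, which is (3.3).

If some $\lambda_J$ were zero, a nonzero scalar $q$ with $\int_Iq=0$ for all $I\ne J$ would violate (3.3). So all the weights are positive.

Now let $\mathcal G=\mathcal I\times\mathcal G'$, and assume that weights $\lambda_I$ and $\lambda_{K'}$ have been found for the two factors. Define the univariate vector polynomial
$$\tilde q(x_1):=\Big(\lambda_{K'}^{1/2}\int_{K'}q(x_1,y)\,dy\Big)_{K'\in\mathcal G'}.$$
By Minkowski's inequality and the induction hypothesis,
$$\Big[\sum_{K'}\lambda_{K'}\Big(\int_{I\times K'}|q|\Big)^2\Big]^{1/2}
\le\int_I\Big[\sum_{K'}\lambda_{K'}\Big(\int_{K'}|q(x_1,y)|\,dy\Big)^2\Big]^{1/2}dx_1
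\le2^{d-1}\int_I|\tilde q| .$$
Square, multiply by $\lambda_I$, sum over $I$, and apply the case $d=1$ to $\tilde q$. This gives (3.3) with $\lambda_{I\times K'}=\lambda_I\lambda_{K'}$. □

*Proof of Theorem 2.1(a).* The bound $\gamma_d\ge2^{-d}$ is immediate from (3.3).

For the upper bound we imitate a plane wave. Fix a small $\eta>0$. Choose a real polynomial $g$, of degree $k$ say, with $|g(\cos\theta)/\sin\theta-1|\le\eta$ on $[\eta,\pi-\eta]$. With $T_n$ the Chebyshev polynomial, $E_n:=T_n+igT_n'/n$ has degree at most $n+k$ and satisfies
$$|E_n(\cos\theta)-e^{in\theta}|\le\eta,\qquad \eta\le\theta\le\pi-\eta .$$

Cut $[\eta,\pi-\eta]$ into $n+k+1$ equal parts, and let $\mathcal I$ consist of their images under the cosine. Parametrize each image affinely by $s\in[0,1]$, from right to left. As $n\to\infty$ we have $n\theta=\text{const}+(\pi-2\eta)s+o(1)$, uniformly over the intervals.

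Hence, for large $n$, on each cell of $\mathcal G=\mathcal I^d$ the polynomial $q=\operatorname{Re}\prod_{j=1}^dE_n(x_j)\in\Pi_{\mathcal G}$ differs by $O(\eta)$ from a function
$$\cos(\varphi+\pi(s_1+\dots+s_d)),\qquad s\in[0,1]^d .$$
For every $\varphi$, the integral of this function has modulus at most $(2/\pi)^d$, and the integral of its modulus equals $2/\pi$. Letting $\eta\to0$ gives $\gamma_d\le(2/\pi)^{d-1}$. □

*Remark.* Regarded as a map into $\mathbb R^2$, $E_n$ shows that the constant $2$ in (3.1) cannot be lowered below $\pi/2$.

## 4. Interpolation below the threshold

Suppose that $\kappa(\rho)<\infty$, so that $\psi=\rho'$ is Lipschitz. Put
$$\delta:=\frac{\kappa(\rho)-1}{\kappa(\rho)+1},\qquad e(t):=t-\frac{2}{\alpha+\beta}\,\psi(t).$$
The function $e$ is Lipschitz with constant $\delta$. By (P1),
$$m(f;K)=b\iff\int_K(f-b)=\int_Ke(f-b). \tag{4.1}$$

*Proof of Theorem 2.1(b).* The hypothesis says that $\delta<\gamma_d$. Let $p,r\in\Pi_{\mathcal G}$, $q=p-r$, and $\Delta_K=m(p;K)-m(r;K)$. Subtracting two instances of (4.1) gives
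$$\Big|\int_K(q-\Delta_K)\Big|\le\delta\int_K|q-\Delta_K| .$$
By (2.1), some cell $K$ satisfies $|\int_Kq|\ge\gamma_d\int_K|q|$. On this cell,
$$(\gamma_d-\delta)\int_K|q|\le(1+\delta)\,|\Delta_K|\operatorname{meas}K .$$

Each of the finitely many expressions $\int_K|q|$ is a norm on $\Pi_{\mathcal G}$. Thus $\|p-r\|\le C\|\mathbf M_{\mathcal G}(p)-\mathbf M_{\mathcal G}(r)\|$, and (P2) gives the reverse Lipschitz bound. The range of $\mathbf M_{\mathcal G}$ is consequently closed. It is open by invariance of domain, so it is all of $\mathbb R^{\mathcal G}$. □

In the explicit range $\delta<2^{-d}$, the interpolant can be computed by repeated linear histopolation. Like Method II of [12], the iteration never evaluates an M-estimator.

**THEOREM 4.1.** *Let $\kappa(\rho)<(2^d+1)/(2^d-1)$, let $\mathcal G$ be a grid in $\mathbb R^d$, and let $b\in\mathbb R^{\mathcal G}$. Starting from any $p^0\in\Pi_{\mathcal G}$, define $p^{k+1}\in\Pi_{\mathcal G}$ by*
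$$\int_Kp^{k+1}=\int_K\Big[p^k-\frac2{\alpha+\beta}\,\rho'(p^k-b_K)\Big],\qquad K\in\mathcal G .$$
*Then $p^k$ converges to the solution of $\mathbf M_{\mathcal G}(p)=b$. In the norm $\|q\|_\lambda^2:=\sum_K\lambda_K(\int_Kq)^2$, with the weights of Theorem 3.2, each step multiplies the error by at most $2^d\delta<1$.*

*Proof.* The right-hand side equals $\int_K[b_K+e(p^k-b_K)]$. If $T$ denotes one step, then (3.3) gives
$$\|Tp-Tr\|_\lambda^2\le\delta^2\sum_K\lambda_K\Big(\int_K|p-r|\Big)^2\le4^d\delta^2\|p-r\|_\lambda^2 .$$
So $T$ is a contraction, and by (4.1) its fixed point is the interpolant. □

## 5. Interpolation above the threshold

If $\kappa(\rho)>\kappa_d$, then (2.1) supplies a polynomial $q$ whose positive and negative parts have comparable integrals on every cell. We shall find a polynomial $p$ such that $p$ and $p+\varepsilon q$ have the same M-estimators. The degree of $p$ will be too high for the grid, so we then enlarge the grid while preserving the coincidence.

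The first lemma concerns a single cell.

**LEMMA 5.1.** *Let $q\in C(K)$ satisfy $\int_Kq_+>0$ and $\beta\int_Kq_+>\alpha\int_Kq_-$. For every sufficiently small $\varepsilon>0$ there is $f\in C(K)$ with $m(f;K)<0<m(f+\varepsilon q;K)$.*

*Proof.* Choose finite positive numbers $\beta'<\beta$ and $\alpha'>\alpha$, and a simple function $s<q$, such that $\beta'\int s_+>\alpha'\int s_-$. Let $G(h):=\sup_u[\psi(u+h)-\psi(u)]$. For small $h>0$,
$$G(h)\ge\beta'h,\qquad G(-h)\ge-\alpha'h .$$
For the first inequality, cover an interval on which $\psi$ has mean slope above $\beta'$ by consecutive steps of length $h$. For the second, pack such steps into an interval on which the mean slope is below $\alpha'$. It follows that
$$\int_KG(\varepsilon s)>0 \tag{5.1}$$
for all small $\varepsilon>0$. Fix such an $\varepsilon$.

The set
$$\mathcal S:=\Big\{\Big(\int_K\psi(f),\ \int_K\psi(f+\varepsilon s)\Big): f\text{ simple}\Big\}\subset\mathbb R^2$$
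is convex, because a set on which $s$ and two given simple functions are constant can be split in any proportion. We claim that $\mathcal S$ meets the quadrant $\{(a,b):a<0<b\}$.

Otherwise there are $\mu,\nu\ge0$, not both zero, with $\mu b\le\nu a$ on $\mathcal S$. Optimizing $f$ on each level set of $s$ gives
$$\int_KH(\varepsilon s)\le0,\qquad H(h):=\sup_u[\mu\psi(u+h)-\nu\psi(u)]>-\infty. \tag{5.2}$$
If $\mu=\nu$, this contradicts (5.1). If $\mu\ne\nu$, let $L\in(0,\infty]$ be the limit of $(\mu-\nu)\psi(u)$, where $u\to+\infty$ if $\mu>\nu$ and $u\to-\infty$ if $\mu<\nu$. When $L$ is finite, $H\ge L$ everywhere. When $L=\infty$, monotonicity of $\psi$ gives $H(h)=\infty$ for $h\ge0$, and $s>0$ on a set of positive measure. Both cases contradict (5.2), and the claim follows.

Since $s<q$, we have obtained a simple $f$ with
$$\int_K\rho'_+(f)<0<\int_K\rho'_-(f+\varepsilon q).$$
By Lusin's theorem we can make $f$ continuous by changing it on a set of arbitrarily small measure, without increasing its bound. The strict inequalities persist, and (P1) completes the proof. □

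The second lemma will control the added cells. The $C^1$ norms in it are taken over the union of the cells.

**LEMMA 5.2.** *Let $\mathcal G'$ be a grid in the variables $y=(y_1,\dots,y_{d'})$, and suppose that $d'=1$ or $\kappa(\rho)<\infty$. There is $\sigma>0$ such that, for every polynomial $f$ with $\|f-y_1\|_{C^1}\le\sigma$, the map $r\mapsto\mathbf M_{\mathcal G'}(f+r)$ is injective on $B:=\{r\in\Pi_{\mathcal G'}:\|r\|_{C^1}\le\sigma\}$.*

*Proof.* For $d'=1$ this follows from (P3) by counting zeros.

Let $\kappa(\rho)<\infty$ and suppose that the assertion fails. Then there are polynomials $f_j\to y_1$ and nonzero $r_j\in\Pi_{\mathcal G'}$ with $r_j\to0$, both in $C^1$, such that on each cell
$$m(f_j+r_j;K)=m(f_j;K)=:m_{j,K}.$$
Take a Borel version of $\psi'$ with values in $[\alpha,\beta]$. By (P1),
$$\int_Kw_{j,K}\,r_j=0,\qquad w_{j,K}:=\int_0^1\psi'(f_j+sr_j-m_{j,K})\,ds .$$

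We have $w_{j,K}\to w_K:=\psi'(y_1-m(y_1;K))$ in $L^1(K)$. This is clear when $\psi'$ is replaced by a continuous function. The general case follows by approximating $\psi'$ in $L^1_{\rm loc}$ and changing variables, since $\partial_{y_1}(f_j+sr_j)\ge\frac12$ for large $j$.

A limit point $r$ of $r_j/\|r_j\|$ therefore satisfies $\int_Kw_Kr=0$ for all $K$. But $w_K$ is a positive function of $y_1$ that depends only on the first side of $K$. These functionals thus have tensor-product form, and $r=0$ by section 2.1. This contradicts $\|r\|=1$. □

A *stable collision* on $\mathcal G$ consists of a compact convex body $X$ in a space of dimension $\#\mathcal G$, together with continuous families $(p_t)_{t\in X}$ and $(q_t)_{t\in X}$ such that

- the $p_t$ are polynomials of bounded degree, and $q_t\in\Pi_{\mathcal G}\setminus\{0\}$;
- the map $\Phi(t):=\mathbf M_{\mathcal G}(p_t+q_t)-\mathbf M_{\mathcal G}(p_t)$ has no zero on $\partial X$ and has nonzero degree at $0$.

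The collision is *admissible in direction $k$* if $n_k\ge1$ and every $p_t$ has degree at most $n_k$ in $x_k$. If it is admissible in all directions, then a zero of $\Phi$ shows that $\mathbf M_{\mathcal G}$ is not injective on $\Pi_{\mathcal G}$.

**LEMMA 5.3.** *Let $d\ge2$, and suppose that $d=2$ or $\kappa(\rho)<\infty$. Given a stable collision and a direction $k$, there is a stable collision on a larger grid that is admissible in direction $k$ and in every direction in which the given one was admissible.*

*Proof.* Take $k=1$. Write $\mathcal G=\mathcal I_1\times\mathcal G'$ and $x=(x_1,y)$, so that $y_1=x_2$. Let $\sigma$ and $B$ be given by Lemma 5.2. Let the integer $L\ge1$ exceed the degree in $x_1$ of every $p_t$.

For large $R$, take distinct points $z_1,\dots,z_L\in[R,R+1]$, with Lagrange basis $\ell_1,\dots,\ell_L$. For $t\in X$ and $r=(r_1,\dots,r_L)\in B^L$, define
$$\hat p_t:=\Big(1-\frac{x_1}R\Big)p_t+\frac{x_1y_1}R,\qquad
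\hat q_{t,r}:=q_t\prod_{j=1}^L\Big(1-\frac{x_1}{z_j}\Big)+\sum_{j=1}^L\ell_j(x_1)r_j(y).$$
Since $\hat q_{t,r}(z_j,\cdot)=r_j$ and $q_t\ne0$, the polynomial $\hat q_{t,r}$ is never zero. Put
$$\hat\Phi(t,r):=\mathbf M_{\mathcal G}(\hat p_t+\hat q_{t,r})-\mathbf M_{\mathcal G}(\hat p_t),$$
$$\Psi_j(t,r_j):=\mathbf M_{\mathcal G'}(\hat p_t(z_j,\cdot)+r_j)-\mathbf M_{\mathcal G'}(\hat p_t(z_j,\cdot)).$$

By (P2), $\hat\Phi(\cdot,0)\to\Phi$ as $R\to\infty$, uniformly in $t$ and in the choice of the $z_j$. Fix $R$ to the right of all intervals of $\mathcal I_1$, and so large that $\hat\Phi(\cdot,0)$ has no zero on $\partial X$ and has the degree of $\Phi$.

Because $\hat p_t(R,y)=y_1$, we can next take the $z_j$ so close to $R$ that Lemma 5.2 applies to every $\hat p_t(z_j,\cdot)$. Each $\Psi_j(t,\cdot)$ is then injective on $B$ and vanishes at $0$.

Fix $t_0\in X$, and consider on $X\times B^L$ the homotopy
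$$(t,r)\mapsto\Big(\hat\Phi(t,sr),\ \big(\Psi_j(t_0+s(t-t_0),r_j)\big)_{j=1}^L\Big),\qquad 0\le s\le1 .$$
At a zero we must have $r=0$ and $\hat\Phi(t,0)=0$, so no zero lies on the boundary. For $s=0$ the map is the Cartesian product of $\hat\Phi(\cdot,0)$ and $L$ injections, and its degree is nonzero. The degree is therefore nonzero for $s=1$.

Finally, add to $\mathcal I_1$ short disjoint intervals around $z_1,\dots,z_L$, and call the new grid $\hat{\mathcal G}$. Then $\hat q_{t,r}\in\Pi_{\hat{\mathcal G}}$. By (2.2), as the new intervals shrink, the map
$$(t,r)\mapsto\mathbf M_{\hat{\mathcal G}}(\hat p_t+\hat q_{t,r})-\mathbf M_{\hat{\mathcal G}}(\hat p_t)$$
converges uniformly to the map with $s=1$. For short enough intervals we thus have a stable collision.

The degree of $\hat p_t$ in $x_1$ is at most $L\le n_1+L$. In any other variable it is at most the larger of $1$ and the degree of $p_t$. This proves the assertions about admissibility. □

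*Proof of Theorem 2.1(c).* If $\kappa(\rho)=\infty$, then $\kappa(\rho)>\kappa_2$ by part (a). A planar counterexample extends to $\mathbb R^d$ by taking a single interval in each further direction. We may therefore assume that $d=2$ or $\kappa(\rho)<\infty$.

Choose $\kappa'$ with $\kappa_d<\kappa'<\kappa(\rho)$. By (2.1) there are a grid $\mathcal G$ and $q\in\Pi_{\mathcal G}$ such that
$$\int_Kq_-<\kappa'\int_Kq_+\quad\text{and}\quad\int_Kq_+<\kappa'\int_Kq_-\qquad\text{for all }K\in\mathcal G .$$
After shrinking the intervals slightly, we may assume that the cells are disjoint.

Apply Lemma 5.1 to $q$ and to $-q$ on each cell, with a common $\varepsilon$. In the second case, subtract $\varepsilon q$ from the resulting function. We obtain $f_K^\pm\in C(K)$ with
$$\pm\big[m(f_K^\pm+\varepsilon q;K)-m(f_K^\pm;K)\big]>0 .$$

By the Weierstrass theorem, there are polynomials $P_K^\pm$ arbitrarily close to $f_K^\pm$ on $K$ and to zero on the other cells. For $t\in X:=[0,1]^{\mathcal G}$, put
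$$p_t:=\sum_K\big[(1-t_K)P_K^-+t_KP_K^+\big],\qquad q_t:=\varepsilon q .$$
If the approximations are close enough, (P2) shows that $\Phi(t)_K$ is negative on the face $t_K=0$ and positive on the face $t_K=1$. The linear homotopy to $t\mapsto(t_K-\frac12)_K$ shows that $\Phi$ has degree $1$.

We have constructed a stable collision. Applying Lemma 5.3 once in each direction completes the proof. □

## 6. Robust M-estimators on pixel blocks

A pyramid transform for images would use a block of equal, adjacent pixels. For robustness it would use a loss with bounded derivative. Theorem 2.1(c) does not settle this case, since its proof is free to choose the grid.

**THEOREM 6.1.** *Let $\rho$ be a Lipschitz loss. There is $n_0$ such that, for all $n\ge n_0$ and $d\ge2$, two distinct polynomials of degree at most $n$ in each variable have the same M-estimators on all $(n+1)^d$ unit cells of $[0,n+1]^d$. One $n_0$ serves for all even Lipschitz losses.*

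*Proof.* It suffices to treat $d=2$, since the polynomials may be taken independent of the other variables. Write $(x,y)$ for the variables, $K_{ij}=[i,i+1]\times[j,j+1]$ for the cells, and $\mathcal G$ for the grid. The symbol $O(n^{-\infty})$ means $O(n^{-A})$ for every $A$, uniformly in all indices.

*Step 1. Reduction to quantiles.* As $c\to\infty$, the loss $\rho(ct)/c$ converges locally uniformly to $\max\{\psi(\infty)t,\psi(-\infty)t\}$. The M-estimator of this limit is the quantile that leaves the fraction
$$\tau:=\frac{\psi(\infty)}{\psi(\infty)-\psi(-\infty)}\in(0,1)$$
of the cell below it. Replacing $\rho(t)$ by $\rho(-t)$ does not affect injectivity, so we may assume $\tau\ge\frac12$. For even losses $\tau=\frac12$.

Let $\mathbf Q$ be the quantile map on $\Pi_{\mathcal G}$. The map $p\mapsto c^{-1}\mathbf M_{\mathcal G}(cp)$ belongs to the loss $\rho(ct)/c$. By uniqueness of minimizers it converges pointwise to $\mathbf Q$, and by (P2) the convergence is locally uniform.

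It is therefore enough to find two points at which $\mathbf Q$ has Jacobians of opposite signs. Indeed, for large $c$ the map $c^{-1}\mathbf M_{\mathcal G}(c\,\cdot)$ then has degree $1$ on one ball and $-1$ on another, and so is not injective. The rest of the proof depends only on $\tau$.

Suppose that $\nabla p\neq0$ on the level set $\Gamma=\{p=\mathbf Q(p)_K\}\cap K$, and that $\Gamma$ meets $\partial K$ only transversally and away from the corners. Differentiating the identity $\operatorname{meas}(K\cap\{p<\mathbf Q(p)_K\})=\tau$ shows that the $K$th component of $\mathbf Q$ has derivative
$$q\mapsto\int_\Gamma q\,d\mu_K, \tag{6.1}$$
where $\mu_K$ is the probability measure on $\Gamma$ proportional to $ds/|\nabla p|$.

*Step 2. A point with Jacobian $1$.* At $p=x$, the functionals (6.1) are $q\mapsto\int_j^{j+1}q(i+\tau,y)\,dy$. Their dual basis is $\ell_i(x)h_j(y)$. Here the $\ell_i$ form the Lagrange basis for the nodes $\tau,1+\tau,\dots,n+\tau$, and
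$$h_j=\sum_{l>j}L_l'=-\sum_{l\le j}L_l', \tag{6.2}$$
where the $L_l$ form the Lagrange basis for $0,1,\dots,n+1$; cf. [2, Proposition 3.2]. We compute all Jacobians in this basis. The Jacobian at $p=x$ is then $1$.

Put $\omega_i:=i!\,(n-i)!$. For $n\ge2$ and an absolute constant $C$,
$$\|\ell_i\|_{C^1[k,k+1]}+\|h_i\|_{C^1[k,k+1]}\le n^C\omega_k/\omega_i,\qquad 0\le i,k\le n. \tag{6.3}$$
To see this, note that on the complex disc $|z-k|\le2$ the numerators in the Lagrange product formulas are at most
$$\prod_{l=0}^{n+1}(|k-l|+3)\le n^{O(1)}\omega_k.$$
The denominator of $\ell_i$ has modulus $\omega_i$, and that of $L_l$ has modulus $l!\,(n+1-l)!$. The latter is at least $\omega_i$ if $l\le i\le n/2$ or if $l>i>n/2$. Now use the corresponding sum in (6.2) and Cauchy's estimates.

*Step 3. A perturbation in two cells.* Define
$$u_1(x,y):=(1+\tau-x)\,y,\qquad u_2(x,y):=(x-\tau)(1-y),$$
and let $P=(\eta,2-2\eta)\in K_{01}$ and $P'=(1+\eta,1-2\eta)\in K_{10}$. The number
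$$\Delta:=u_1(P)u_2(P')-u_2(P)u_1(P')$$
equals $-\tau^2$ at $\eta=0$. Fix a small $\eta>0$ for which $\Delta<0$.

The convex set $\{x+y>1-\eta\}\cap(0,1)^2$ has area greater than $\frac12\ge1-\tau$. We can therefore choose a smooth convex domain of area $1-\tau$, with closure in $(0,1)^2$, on whose closure $x+y$ is minimized only at $(\eta,1-2\eta)$. Let $D$ be the union of its translates into $K_{01}$ and $K_{10}$.

Take a smooth function $\zeta$ that is positive in $D$, negative off $\overline D$, and has nonzero gradient on $\partial D$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\overline D$ and is supported in the interiors of the two cells. Put
$$f:=(1-\chi)x+\chi\,(3+\zeta).$$
On $K_{01}$ and $K_{10}$, the quantile of $f$ is $3$, and the level set is the corresponding component of $\partial D$. On all other cells $f=x$.

*Step 4. Polynomial approximation.* There are $p_n\in\Pi_{\mathcal G}$ with
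$$\|p_n-f\|_{C^1([0,n+1]^2)}=O(n^{-\infty}). \tag{6.4}$$
Indeed, substitute $x=\frac{n+1}2(1-\cos\theta)$, and likewise for $y$, in the fixed function $f-x\in C_c^\infty((0,2)^2)$. On the support, both angles are $O(n^{-1/2})$ modulo $2\pi$. By the chain rule, the angular derivatives of order $r$ are $O(n^{r/2})$.

The Chebyshev coefficient of index $(k,l)\neq(0,0)$ is thus $O(n^{r/2}\max(k,l)^{-r})$. Since $|T_k'|\le k^2$ on $[-1,1]$, truncation to $k,l\le n$ leaves a $C^1$ error $O(n^{4-r/2})$. As $r$ is arbitrarily large, (6.4) follows.

*Step 5. Reduction to a $2\times2$ determinant.* For large $n$, formula (6.1) applies to $p_n$ on every cell. On a cell $K_{kl}$ other than $K_{01}$ and $K_{10}$, the level set is a graph $x=k+\tau+O(n^{-\infty})$, and $\mu_{K_{kl}}$ has density $1+O(n^{-\infty})$ with respect to $dy$.

Let $J$ be the Jacobian matrix at $p_n$. Multiply its entry $\int\ell_ih_j\,d\mu_{K_{kl}}$ by $\omega_i\omega_j/(\omega_k\omega_l)$. This is a similarity transformation. By (6.3), the rows $(0,1)$ and $(1,0)$ of the new matrix have entries bounded by a fixed power of $n$. All other rows agree entrywise with those of the identity up to $O(n^{-\infty})$. The matrix has order $(n+1)^2$, so taking a Schur complement gives
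$$\det J=\det S+O(n^{-\infty}),\qquad
S:=\begin{pmatrix}\int\ell_0h_1\,d\mu_{K_{01}}&\int\ell_1h_0\,d\mu_{K_{01}}\\[2pt] \int\ell_0h_1\,d\mu_{K_{10}}&\int\ell_1h_0\,d\mu_{K_{10}}\end{pmatrix}. \tag{6.5}$$

*Step 6. The sign of $\det S$.* Put
$$W(x):=\prod_{k=2}^n\Big(1-\frac x{k+\tau}\Big),\qquad V(y):=\prod_{k=2}^{n+1}\Big(1-\frac yk\Big).$$
Then
$$\ell_0=\frac{(1+\tau-x)W}{W(\tau)},\qquad \ell_1=\frac{(x-\tau)W}{W(1+\tau)},\qquad L_0=(1-y)V,\qquad L_1=(n+1)yV.$$
Uniformly on compact subsets of $[0,2)^2$, we have $W(x)V(y)\asymp n^{-x-y}$ and $V'/V=-\log n+O(1)$. By (6.2),
$$h_0=(\log n)\,V\,(1-y+o(1)),\qquad h_1=(n+1)(\log n)\,V\,(y+o(1)).$$
Thus, for large $n$ and certain constants $a_n,b_n\ge1$,
$$\ell_0h_1=a_nWV\,(u_1+o(1)),\qquad \ell_1h_0=b_nWV\,(u_2+o(1)).$$

By (6.4), the level curves of $p_n$ in $K_{01}$ and $K_{10}$ converge in $C^1$ to the two components of $\partial D$. The measures $\mu_K$ converge weakly to measures with full support on these components. On the two components, $x+y$ is minimized only at $P$ and at $P'$, respectively.

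Since $WV\asymp n^{-x-y}$, the measures $WV\,d\mu_K$, divided by their masses $Z_K$, converge weakly to the point masses at $P$ and $P'$. Moreover, $Z_K\ge c_1n^{-4}$ for some $c_1>0$. Hence, for some $c_2>0$ and all large $n$,
$$\det S=a_nb_nZ_{K_{01}}Z_{K_{10}}(\Delta+o(1))\le-c_2n^{-8}.$$
By (6.5), $\det J<0$ for large $n$. Together with Steps 1 and 2, this proves the theorem. □

**Discussion.** The direct bivariate analogue of the pyramid transform in [12, section 5] interpolates M-estimators on a $(2L+1)\times(2L+1)$ block of pixels. By Theorem 2.1, its prediction step is well defined for every $L$ when $\kappa(\rho)<5/3$, and Theorem 4.1 computes it. By Theorem 6.1, for a Lipschitz loss and large $L$ the data do not always determine the predicting polynomial.

Three questions are left open.

1. We have not determined $\gamma_d$ exactly. If Theorem 3.1 holds with the constant $\pi/2$, then the proof of Theorem 3.2 gives $(2/\pi)^d\le\gamma_d\le(2/\pi)^{d-1}$.
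2. Our arguments do not decide the case $\kappa(\rho)=\kappa_d$.
3. The number $n_0$ in Theorem 6.1 is not explicit. In particular, we do not know whether a biquadratic polynomial is determined by its medians on a $3\times3$ block of pixels.
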